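# Polynomial solutions of the Hamilton–Jacobi–Bellman inequality generate near optimal feedback controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to synthesize a control is to find the best polynomial of degree $d$ satisfying the Hamilton–Jacobi–Bellman (HJB) inequality and to use it in place of the value function. Existing proofs that the resulting feedback is near optimal need hypotheses on the computed polynomials themselves. We prove near optimality under hypotheses on the data alone. The result holds on a finite horizon, in any dimension, and allows nonsmooth value functions and saturating controls. For every $\eta>0$ and all but a bounded number of degrees in each interval $[D,2D]$, the control is within $\eta/d$ of the optimal one and its cost is within $\eta/d^2$ of the optimum, outside a set of initial states of measure $\eta$. The reason is that the error of an optimal polynomial concentrates near the singularities of the value function. Near optimal periodic regimes are then obtained without assuming that an optimal one exists.

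## 1. Introduction and preliminaries

We study the control system and the cost
$$y'(t)=f(u(t),y(t)),\qquad y(0)=y_0,\qquad t\in[0,S],\tag{1.1}$$
$$J(u,y_0)=\int_0^S g(u(t),y(t))\,dt+h(y(S)).\tag{1.2}$$
Here $y\in\mathbb R^m$, the controls are measurable with values in a compact set $U\subset\mathbb R^n$, and $f,g,h$ are of class $C^2$. The value function is denoted by $V(t,y)$. For large $S$ this problem approximates the periodic optimization problem
$$G_{per}=\inf\frac1T\int_0^T g(u(t),y(t))\,dt,\tag{1.3}$$
where the infimum is over $T>0$ and over the $T$-periodic pairs whose trajectories lie in a given compact set $Y$.

Let $Y_0\ne\emptyset$ be a bounded open set of initial states. Let $X\subset[0,S]\times\mathbb R^m$ be a compact set that contains $\{0\}\times Y_0$ and is invariant: the graph of every trajectory starting in $X$ stays in $X$ until time $S$. Such a set exists whenever $f$ grows at most linearly. If $Y\supset Y_0$ is invariant, one can take $X=[0,S]\times Y$. Write
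$$x=(t,y),\qquad F(u,x)=(1,f(u,y)),\qquad D_u\psi=\nabla\psi\cdot F,\qquad L_u\psi=D_u\psi+g,$$
where $\nabla$ is the gradient in $x$. A function $\psi$ is a *solution of the HJB inequality* if
$$L_u\psi\ge0\ \text{ on }U\times X,\qquad \psi(S,y)\le h(y)\ \text{ for }(S,y)\in X.\tag{1.4}$$
The *$d$-approximating problem* is the semi-infinite linear program
$$\mu_d=\max\Big\{I(\psi):\ \psi\text{ is a polynomial solution of (1.4)},\ \deg\psi\le d\Big\},\qquad I(\psi)=\int_{Y_0}\psi(0,y)\,dy.\tag{1.5}$$
Let $H(p,y)=\min_{u\in U}\{p\cdot f(u,y)+g(u,y)\}$, and let $\mathbf u(p,y)$ be the minimizer. A solution $\psi$ of (1.5) generates the feedback
$$u=\mathbf u(\nabla_y\psi(t,y),y).\tag{1.6}$$
Our question is whether this feedback is near optimal for large $d$.

Gaitsgory and Manic [3] applied a stationary version of this scheme to (1.3), following the treatment of discounted problems in [4]. They assumed that an optimal periodic regime exists and is unique. They also assumed that the computed feedbacks are Lipschitz near this regime, uniformly in the order of approximation, and that the closed-loop trajectories asymptotically stay in the region where this holds. The last two hypotheses concern the output of the method and contain much of the conclusion.

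On a finite horizon the scheme goes back to [12] and [5], and the objective in (1.5) is that of [6, Section 5]. The polynomials are known to converge to $V$ in the mean [6, 7], and rates for discounted problems are given in [10, 15]. However, (1.6) depends on the gradient of $\psi$, and even uniform convergence does not make it near optimal (see Section 7). The performance bound of Jones and Peet [7] requires convergence in $W^{1,\infty}$, which is impossible when $V$ is not $C^1$. Convergent feedbacks have been built from other objects, such as densities [9] and regularizations of $V$ itself [11]. The rule (1.6) is still described as a heuristic in [8, Section 5.1].

We justify (1.6) under the following two assumptions, which are in force throughout. A continuous map is called *piecewise $C^1$* if it is locally a selection from finitely many $C^1$ maps. Such maps are locally Lipschitz [16, Chapter 4].

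**Assumption I.** The minimizer $\mathbf u(p,y)$ is unique and is a piecewise $C^1$ function of $(p,y)$.

**Assumption II.** For every sufficiently small $\tau>0$ there is $r(\tau)>0$ such that, for each $(t,y)\in X$, the set of states from which $y$ can be reached in time $\tau$ contains a ball of radius $r(\tau)$.

Assumption I holds, for instance, if $f$ is affine in $u$, $g_{uu}$ is positive definite and $U$ is a convex polytope. Assumption II is strong accessibility. For smooth systems it follows from the rank condition of [17].

The main step is to show that, away from the singularities of $V$, the error of an optimal polynomial is $o(d^{-2})$ for nearly all $d$. A global estimate cannot give this, since already the best $L^1$ approximation of $|y|$ has an error of exact order $d^{-2}$. Error localization is known for unconstrained $L^1$ approximation in one variable [13], and our use of a cut-off competitor is in the spirit of interior estimates for Galerkin methods [14].

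The result has three limitations. It concerns the time-dependent problem (1.5) and not the stationary maximin problem of [3]. Assumption I excludes bang-bang problems. Finally, we show that exceptional degrees are very rare and can be avoided, but not that they are absent.

Section 2 shows that almost every initial state is regular. Section 3 constructs approximate solutions of (1.4). The main results are stated in Section 4 and proved in Sections 5 and 6, and Section 7 contains two examples.

We use the following conventions. The letters $C$ and $c$ denote positive constants that may change from line to line. We multiply $f,g,h$ by a smooth nonnegative function of $y$ that has compact support and equals 1 near the projection of $X$. This changes nothing in $X$, and it lets us assume that the data and $V$ vanish for large $|y|$. By the envelope theorem, $H_p=f(\mathbf u,y)$ and $H_y=f_y(\mathbf u,y)^Tp+g_y(\mathbf u,y)$, so the gradient of $H$ is piecewise $C^1$. For $p$ in a bounded set,
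$$p\cdot f(u,y)+g(u,y)-H(p,y)\ge c\,|f(u,y)-H_p(p,y)|^2.\tag{1.7}$$
Indeed, $(p+q)\cdot f+g\ge H(p+q,y)\ge H+q\cdot H_p-C|q|^2$ for $|q|\le1$, and one can take $q=-(f-H_p)/(2C)$ with $C$ large.

## 2. Regular initial states

We use some standard facts [1, Section 7.4]. The function $V$, which is defined for all $t\le S$, is locally Lipschitz and locally semiconcave with a linear modulus. It satisfies $\partial_tV+H(\nabla_yV,y)=0$ wherever it is differentiable. Integrating (1.4) along trajectories shows that $\psi\le V$ on $X$ and that $V-\psi$ is nonincreasing along optimal trajectories in $X$ (cf. [6]).

The function $V$ extends slightly beyond $t=S$. To see this, mollify $H$ and $h$ and solve the HJB equation by characteristics. The solutions exist on a strip $|t-S|\le\tau_1$ that does not depend on the mollification, and their second derivatives are uniformly bounded. Their limit is a $C^{1,1}$ solution, which equals $V$ for $t\le S$ by the verification theorem. We denote the extension by $V$ as well.

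Optimal relaxed controls exist and satisfy the maximum principle, so by Assumption I they can be taken to be ordinary controls. Thus every optimal trajectory is the first component of a solution $z(t,\xi)=(\mathsf y(t,\xi),\mathsf p(t,\xi))$ of
$$z'=Z(z),\qquad Z=(H_p,-H_y),\qquad z(S,\xi)=(\xi,\nabla h(\xi)).\tag{2.1}$$
Suppose that this trajectory is optimal from time $t\in[-1,S]$, and put $(y,p)=z(t,\xi)$. Applying its control to other initial states gives
$$V(t,y+w)\le V(t,y)+p\cdot w+C|w|^2\qquad\text{for all }w.\tag{2.2}$$
In particular, if $V(t,\cdot)$ is differentiable at $y$, then $p=\nabla_yV(t,y)$ and the optimal trajectory is unique.

**Definition 2.1.** A state $y_0$ is *regular* if $V$ is of class $C^{1,1}$ in a neighborhood, in $\mathbb R^{1+m}$, of the graph of an optimal trajectory starting at $(0,y_0)$.

The next statement is classical for smooth strictly convex or concave Hamiltonians (see [2] and [1, Chapter 6]). We need it for Hamiltonians that are only piecewise $C^2$.

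**Proposition 2.2.** *Almost every $y_0$ is regular.*

**Proof.** *Step 1.* There are countably many $C^1$ maps $Z_i$, defined on open sets, such that $Z$ is locally a selection from finitely many of them. Call $i$ *active* at $z$ if $Z_i(z)=Z(z)$. The maps $z(t,\xi)$ and $Z(z(t,\xi))$ are locally Lipschitz, and two Lipschitz maps have equal derivatives almost everywhere on the set where they coincide. By Fubini's theorem, almost every $\xi_0$ therefore has the following property. For almost every $t$, both maps are differentiable in $\xi$ at $\xi_0$, and $D_\xi[Z(z)]=DZ_i(z)D_\xi z$ there for all active $i$.

Fix such a $\xi_0$. Differentiating the integral form of (2.1) shows that $W(t)=D_\xi z(t,\xi_0)$ exists for all $t$ and is Lipschitz on $[-1,S]$. Moreover, $W'=DZ_i(z)W$ for almost all $t$ and all active $i$.

Let $\xi_1\neq\xi_2$ tend to $\xi_0$, and put $z_j=z(t,\xi_j)$. Integration along the segment from $z_2$ to $z_1$ gives $Z(z_1)-Z(z_2)=\bar Z(z_1-z_2)$. Here $\bar Z$ is a bounded matrix whose distance from the convex hull of the active matrices $DZ_i(z(t,\xi_0))$ tends to zero. Hence
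$$\Delta=\frac{z_1-z_2-W(\xi_1-\xi_2)}{|\xi_1-\xi_2|}\qquad\text{satisfies}\qquad|\Delta'|\le C|\Delta|+|\bar ZW-W'|.$$
The last term is bounded and tends to zero for almost all $t$. Also $\Delta(S)\to0$, because $h\in C^2$. By Gronwall's lemma,
$$z(t,\xi_1)-z(t,\xi_2)=W(t)(\xi_1-\xi_2)+o(|\xi_1-\xi_2|)\quad\text{uniformly in }t\in[-1,S].\tag{2.3}$$

*Step 2.* The map $\mathsf y(0,\cdot)$ sends null sets to null sets. Together with Alexandrov's theorem, this shows that almost every $y_0$ has two properties: $V(0,\cdot)$ is touched from below at $y_0$ by a paraboloid, and (2.3) holds at the endpoint $\xi_0$ of the optimal trajectory from $y_0$. Fix such a $y_0$ and put $(\bar y,\bar p)=z(\cdot,\xi_0)$. Let $\bar u$ be the optimal control, and let $\Theta_t$ be the flow of (1.1) with this control. Then
$$V(t,\Theta_t(y))\ge V(0,y)-\int_0^tg(\bar u(s),\Theta_s(y))\,ds,$$
with equality at $y_0$. The maps $\Theta_t$ and their inverses have bounded first and second derivatives. Combining this with (2.2), we obtain
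$$|V(t,y)-V(t,\bar y(t))-\bar p(t)\cdot(y-\bar y(t))|\le C|y-\bar y(t)|^2,\qquad t\in[0,S].$$

Let $\xi(t,y)$ be the endpoint of any optimal trajectory from $(t,y)$, and let $p$ be its initial costate. Comparing the last estimate with (2.2) for $|w|=|y-\bar y(t)|$ gives $|p-\bar p(t)|\le C|y-\bar y(t)|$. By (2.1), it follows that
$$|\xi(t,y)-\xi_0|\le C|y-\bar y(t)|,\qquad t\in[0,S].$$
For small $t<0$, following the trajectory until time 0 gives $|\xi(t,y)-\xi_0|\le C(|y-y_0|+|t|)$.

By (2.3), $y-\bar y(t)=D_\xi\mathsf y(t,\xi_0)(\xi(t,y)-\xi_0)+o(|y-\bar y(t)|)$ for $t\in[0,S]$. So the matrix $D_\xi\mathsf y(t,\xi_0)$ is onto, and hence invertible. Using (2.3) again, we get $|\mathsf y(t,\xi_1)-\mathsf y(t,\xi_2)|\ge c|\xi_1-\xi_2|$ for $\xi_1,\xi_2$ near $\xi_0$ and for $t\le S$ near $[0,S]$. Therefore $\xi(t,y)$ is Lipschitz near the graph of $\bar y$, for $t\le S$. So are $\nabla_yV=\mathsf p(t,\xi(t,y))$ and $\partial_tV=-H(\nabla_yV,y)$. Near $t=S$ the function $V$ is already known to be $C^{1,1}$. $\Box$

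From now on we multiply $V$ by a smooth nonnegative function of $t$ that equals 1 near $[0,S]$ and is supported in $(-1,S+\tau_1)$. Then $V$ is compactly supported, Lipschitz and semiconcave on $\mathbb R^{1+m}$, and it solves the HJB equation almost everywhere for $t$ near $[0,S]$.

To each regular $\bar y_0\in Y_0$ we attach a tube. Let $\mathcal O$ be an open neighborhood of the optimal graph, within distance 1 of $X$, on which $\nabla V$ is Lipschitz and the HJB equation holds. The vector field
$$b(x)=(1,H_p(\nabla_yV(x),y))$$
is Lipschitz on $\mathcal O$. Let $(t,\Phi_t(y))$ be its integral curve through $(0,y)$. Choose $\tau_0>0$ and an open ball $B'\subset Y_0$ centered at $\bar y_0$ so small that the open set
$$\mathcal T=\{(t,\Phi_t(y)):\ -\tau_0<t<S+\tau_0,\ y\in B'\}$$
has its closure in $\mathcal O$. The parametrization of $\mathcal T$ by $(t,y)$ is bi-Lipschitz. The set $\mathcal T_0=\mathcal T\cap\{0\le t\le S\}$ lies in $X$, and $\Phi_t(y)$ is the unique optimal trajectory from $y\in B'$. By (1.7), there is $c_0>0$ such that
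$$L_uV\ge c_0|F(u,x)-b(x)|^2\qquad\text{on }U\times\mathcal T.\tag{2.4}$$

## 3. Approximate solutions of the HJB inequality

On $\mathbb R^{1+m}$, convolve $(1+|s|^2)^{-(m+5)/2}$ with a nonzero, nonnegative, even Schwartz function whose Fourier transform has compact support. After normalization we obtain an even probability density $K$ that is comparable to $(1+|s|)^{-m-5}$, extends to an entire function, and satisfies
$$|s|\,|\nabla K(s)|\le CK(s)\quad(s\in\mathbb R^{1+m}),\qquad |K(z)|\le Ce^{C|z|}\quad(z\in\mathbb C^{1+m}).\tag{3.1}$$
Put $K_\varepsilon(s)=\varepsilon^{-1-m}K(s/\varepsilon)$. With constants $C_1$ and $\Lambda$ to be chosen, define
$$A(x,r)=V(x)-\int K(s)V(x+rs)\,ds+C_1r^2,\qquad a_\varepsilon(x)=A(x,\varepsilon e^{-\Lambda t}),\qquad\phi_\varepsilon=V-a_\varepsilon.$$
Thus $\phi_\varepsilon$ is a lowered mollification of $V$ whose width decreases with time.

**Lemma 3.1.** *The constants $C_1$ and $\Lambda$ can be chosen so that, for $0<\varepsilon\le1$,*
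$$a_\varepsilon\ge0,\qquad L_u\phi_\varepsilon\ge2a_\varepsilon\ \text{ on }U\times X,\qquad I(a_\varepsilon)\le C\varepsilon^2.$$

**Proof.** Fix $x$ and a supergradient $q$ of $V$ at $x$. For a large constant $C_0$, independent of $x$, the function
$$\Delta(w)=V(x)+q\cdot w+C_0|w|^2-V(x+w)$$
is convex, vanishes at 0, and is at least $|w|^2$. Take $C_1=C_0\int|s|^2K\,ds$. Then $A(x,r)=\int K(s)\Delta(rs)\,ds$. Hence $A\ge cr^2$, and $r\,\partial_rA\ge A$ by convexity.

Let $x\in X$ and $u\in U$. For almost every $s$,
$$\nabla V(x+rs)\cdot(F+rF_xs)+g+r\,g_x\cdot s\ge-Cr^2|s|^2,$$
where $F$, $g$ and their derivatives are evaluated at $(u,x)$. For small $|rs|$ this follows from $L_uV(x+rs)\ge0$ and Taylor's formula. Otherwise it follows from the boundedness of $\nabla V$. We integrate against $K$ and use the identity
$$r(\nabla V(x+rs)-q)=2C_0r^2s-\nabla_s[\Delta(rs)].$$
Since $K$ is even, an integration by parts and (3.1) give
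$$L_u\big(V-A(\cdot,r)\big)(x)\ge-\int\Delta(rs)\,\mathrm{div}_s\big(K(s)F_xs\big)\,ds-Cr^2\ge-C_2A(x,r).$$
Letting $r$ depend on $t$ adds the term $\Lambda r\,\partial_rA\ge\Lambda A$. It remains to take $\Lambda=C_2+2$ to get $L_u\phi_\varepsilon\ge2a_\varepsilon$.

For the last estimate put $\bar V(t)=\int V(t,y)\,dy$. Near $t=0$ we have $\bar V'=-\int H(\nabla_yV,y)\,dy$. By semiconcavity, the functions $\nabla_yV(t,\cdot)$ have uniformly bounded total variation, and so do the functions $H(\nabla_yV(t,\cdot),\cdot)$. Differentiating the HJB equation in $y$, in the sense of distributions, gives
$$\|\nabla_yV(t,\cdot)-\nabla_yV(t',\cdot)\|_{L^1}\le C|t-t'|.$$
Thus $\bar V'$ is Lipschitz near 0. If $s_0$ denotes the time component of $s$, then
$$\int_{\mathbb R^m}\big(a_\varepsilon(0,y)-C_1\varepsilon^2\big)\,dy=\bar V(0)-\int K(s)\bar V(\varepsilon s_0)\,ds=O(\varepsilon^2).$$
The exterior of a large fixed ball contributes $O(\varepsilon^2)$ to the left side, because $V$ has compact support and $K$ has a finite second moment. Since $a_\varepsilon\ge0$, the estimate follows. $\Box$

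**Lemma 3.2.** *There is a constant $\kappa$ with the following property. Let $\chi$ be a fixed polynomial, and let $\omega_\varepsilon$ be uniformly bounded functions supported within distance 1 of $X$. If $\varepsilon=\kappa/d$, then $\chi\phi_\varepsilon+K_\varepsilon*\omega_\varepsilon$ differs from its Taylor polynomial of degree $d$ at the origin by $O(e^{-d})$ in $C^1(X)$.*

**Proof.** With $r=\varepsilon e^{-\Lambda t}$, we have
$$\phi_\varepsilon(x)=r^{-1-m}\int K\big((x'-x)/r\big)V(x')\,dx'-C_1r^2.$$
By (3.1), the function in the statement is entire. On the complex ball of radius $R=e^2(1+\max_X|x|)$ it is bounded by $C'e^{\kappa/\varepsilon}$, where $\kappa$ does not depend on $\chi$ or $\omega_\varepsilon$. By Cauchy's estimates, the Taylor remainder on the ball of radius $e^{-2}R$ is at most $C'e^{d}\sum_{j>d}e^{-2j}$. The same estimates bound its gradient on $X$. $\Box$

**Proposition 3.3.** *For every $d\ge1$ the maximum in (1.5) is attained, and*
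$$0\le I(V)-\mu_d\le Cd^{-2}.\tag{3.2}$$

**Proof.** The polynomial $-C(S+1-t)$ is feasible for large $C$. For large $d$, subtracting $d^{-2}(S+1-t)$ from the Taylor polynomial of $\phi_{\kappa/d}$ gives a feasible polynomial, and (3.2) follows from Lemmas 3.1 and 3.2.

Attainment is proved as in [3, Section 3]. If a maximizing sequence were unbounded, normalization would produce a polynomial $\psi\ne0$ with $D_u\psi\ge0$ on $X$, with $\psi\le0$ at the points of $X$ where $t=S$, and with $I(\psi)=0$. Such a polynomial vanishes along all trajectories from $Y_0$, and hence on an open set. This is a contradiction. $\Box$

## 4. Construction of near optimal controls

The first theorem bounds the error near a regular state by the gain from raising the degree by a fixed amount.

**Theorem 4.1.** *Every regular $\bar y_0\in Y_0$ is the center of a ball $B\subset B'$ with the following property. For each $\delta>0$ there are integers $k$ and $d_0$ such that, if $d\ge d_0$ and $\psi$ is feasible in (1.5) with $I(\psi)\ge\mu_d-d^{-2}$, then*
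$$\int_B(V-\psi)(0,y)\,dy\le2\big(\mu_{d+k}-I(\psi)\big)+\delta d^{-2}.\tag{4.1}$$

The feedback (1.6) is locally Lipschitz, so it generates a unique pair $(u^\psi,y^\psi)$ on $[0,S]$ from each $y_0\in Y_0$. Let $\psi$ be feasible in the $d$-approximating problem. We call it *$\eta$-accurate* if, for all $y_0\in Y_0$ outside a set of Lebesgue measure at most $\eta$, the optimal pair $(u^*,y^*)$ is unique and
$$\max_{t\in[0,S]}\big(|y^\psi(t)-y^*(t)|+|u^\psi(t)-u^*(t)|\big)\le\frac\eta d,\qquad J(u^\psi,y_0)-V(0,y_0)\le\frac\eta{d^2}.\tag{4.2}$$

**Theorem 4.2.** *For every $\eta>0$ there are $\delta>0$, $k$ and $d_0$ such that, for $d\ge d_0$, every $\psi$ that is feasible in (1.5) and satisfies*
$$I(\psi)\ge\mu_{d+k}-\delta d^{-2}\tag{4.3}$$
*is $\eta$-accurate.*

*Moreover, let $\psi^d$ be arbitrary solutions of (1.5), or merely feasible polynomials with $\mu_d-I(\psi^d)=o(d^{-2})$. Then the following statements hold for every $\eta>0$.*

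*(a) The number of degrees $d\in[D,2D]$ for which $\psi^d$ is not $\eta$-accurate is bounded independently of $D$.*

*(b) Let $k_d$ be a nondecreasing sequence of positive integers tending to infinity, however slowly, and let*
$$\mathcal D=\{d:\ \mu_{d+k_d}-\mu_d\le1/(k_dd^2)\}.$$
*At most $Ck_{2D}^2$ integers of $[D,2D]$ lie outside $\mathcal D$, and $\psi^d$ is $\eta$-accurate for all large $d\in\mathcal D$.*

*(c) If $j_d\to\infty$ and $j_d\le d/2$, then the average $j_d^{-1}\sum_{0\le i<j_d}\psi^{d-i}$ is $\eta$-accurate for all large $d$.*

REMARK. The set $\mathcal D$ is read off from the computed optimal values, with no knowledge of $V$. Since costs are bounded, the closed-loop cost converges to $V(0,\cdot)$ in $L^1(Y_0)$ along $\mathcal D$ in (b), and along the whole sequence in (c). All the proofs remain valid if the degree is counted in each variable separately, as in the example of [3].

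We now return to the periodic problem (1.3). Let $Y\supset Y_0$ be compact and invariant, let $X=[0,S]\times Y$, and let $h=0$. We use either of two conditions, the first of which is Assumption IV of [3].

**(A)** Any two trajectories in $Y$ with the same control satisfy $|y_1(t)-y_2(t)|\le q(t)|y_1(0)-y_2(0)|$, where $q$ is a fixed function that tends to 0 at infinity.

**(B)** Every point of $Y$ can be steered to every point of $Y_0$ within a fixed time $T_0$. Also, the infimum (1.3) is unchanged if only trajectories that meet $Y_0$ are admitted.

**Proposition 4.3.** *Assume (A) or (B). There is a function $\nu(S)\to0$, equal to $C/S$ under (A), such that the following holds for large $S$. If $\psi$ is $\eta$-accurate with $\eta\le1$, then, for $y_0\in Y_0$ outside a set of measure at most $\eta$, the control $u^\psi$ yields a periodic pair whose mean cost is at most $G_{per}+\nu(S)$. Under (A), this pair consists of $u^\psi$ and the unique $S$-periodic trajectory that it generates in $Y$. Under (B), it is obtained by appending to $(u^\psi,y^\psi)$ an arc that returns to $y_0$ within time $T_0$.*

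Thus the existence, uniqueness and uniform Lipschitz hypotheses of [3, Section 4] are not needed for this construction.

## 5. Proof of Theorem 4.1

Fix a regular state and its tube $\mathcal T$. We shall improve $\psi$ by mixing it with $\phi_\varepsilon$, using a polynomial weight of fixed degree. The error $a_\varepsilon$ of $\phi_\varepsilon$ is itself of order $\varepsilon^2$ in the tube. The next two lemmas remove it there.

**Lemma 5.1.** *On $\mathcal T$ we have $|a_\varepsilon|+|b\cdot\nabla a_\varepsilon|\le C\varepsilon^2$ and $|\nabla a_\varepsilon|\le C\varepsilon$. Moreover, almost every $x_0\in\mathcal T$ has the following property. If $\varepsilon\to0$ and $x=x_0+O(\varepsilon)$, then $\varepsilon^{-1}\nabla a_\varepsilon(x)\to0$, while $\varepsilon^{-2}a_\varepsilon(x)$ and $\varepsilon^{-2}(b\cdot\nabla a_\varepsilon)(x)$ converge to limits that depend only on $x_0$.*

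**Proof.** Put $r=\varepsilon e^{-\Lambda t}$ and
$$R_0=V(x+rs)-V(x)-rs\cdot\nabla V(x),\qquad R_1=\nabla V(x+rs)-\nabla V(x).$$
Since $K$ is even,
$$a_\varepsilon=C_1r^2-\int KR_0\,ds,\qquad\nabla a_\varepsilon=-\int KR_1\,ds-\Lambda\Big(2C_1r^2-\int K\,rs\cdot R_1\,ds\Big)(1,0).\tag{5.1}$$

Let $\Gamma(x)=(\nabla V(x),x)$, and let $N(x)$ be the gradient of the function $(p_0,p,t,y)\mapsto p_0+H(p,y)$ at $\Gamma(x)$. Both maps are Lipschitz on $\mathcal O$. The quantity
$$R_2=N(x)\cdot\big(\Gamma(x+rs)-\Gamma(x)\big)$$
differs from $b(x)\cdot R_1$ by a term linear in $s$, so $b\cdot\int KR_1\,ds=\int KR_2\,ds$. By the HJB equation, $N\cdot d\Gamma=0$ along every segment in $\mathcal O$. Hence, for small $|rs|$,
$$R_2=\int_0^1\big(N(x)-N(x+\theta rs)\big)\cdot\frac d{d\theta}\Gamma(x+\theta rs)\,d\theta.\tag{5.2}$$
It follows that $|R_0|+|R_2|\le Cr^2|s|^2$ and $|R_1|\le Cr|s|$ for small $|rs|$. For the other values of $s$ these bounds hold because $\nabla V$ is bounded. With (5.1), this proves the first assertion.

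Now let $\Gamma$ and $N$ be differentiable at $x_0$, and let $x=x_0+O(\varepsilon)$. For each fixed $s$,
$$R_1/r\to D^2V(x_0)s,\qquad R_0/r^2\to\tfrac12\,s\cdot D^2V(x_0)s,\qquad R_2/r^2\to-\tfrac12\,DN(x_0)s\cdot D\Gamma(x_0)s.$$
To obtain the last limit, divide each factor in (5.2) by $r$. The first factor converges uniformly to $-\theta DN(x_0)s$. The second is bounded and converges weakly to $D\Gamma(x_0)s$. The second assertion now follows from (5.1) by dominated convergence, since $r/\varepsilon$ converges and $\int sK\,ds=0$. $\Box$

**Lemma 5.2.** *Let $\sigma\in C^1$ have compact support in $\mathcal T$, let $M>0$, and put $v=\sigma a_\varepsilon$. There are uniformly bounded functions $\omega_\varepsilon$ supported in $\mathcal T$ such that $\zeta=\varepsilon^2K_\varepsilon*\omega_\varepsilon$ satisfies, uniformly as $\varepsilon\to0$:*

*(i) $|\nabla\zeta|=o(\varepsilon)$ and $b\cdot\nabla(\zeta-v)\ge M|\nabla v|^2-o(\varepsilon^2)$ on $\mathcal T_0$;*

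*(ii) $|\nabla\zeta|=o(\varepsilon^2)$ on $X\setminus\mathcal T$;*

*(iii) $\zeta\le v+o(\varepsilon^2)$ on $X$, and $I(v-\zeta)=o(\varepsilon^2)$.*

**Proof.** Extend $\rho=\varepsilon^{-2}(b\cdot\nabla v+M|\nabla v|^2)$ by zero outside $\mathcal T$. By Lemma 5.1, it is bounded uniformly in $\varepsilon$. Fix $\theta\in(0,1)$ and define
$$\bar\rho(x)=\sup_{x'}\big\{\rho(x')-\theta|x-x'|/\varepsilon\big\}.$$
Below, constants do not depend on $\theta$, and $\varepsilon$ is small depending on $\theta$. The function $\bar\rho$ is Lipschitz with constant $\theta/\varepsilon$, and $\rho\le\bar\rho\le C$. Only points with $|x'-x|\le C\varepsilon/\theta$ matter in the supremum. Hence $\bar\rho$ is supported in a fixed compact subset of $\mathcal T$, and Lemma 5.1 shows that $\bar\rho-\rho\to0$ almost everywhere.

Let $\beta(t)$ be smooth, equal to 0 for $t\le-2\tau_0/3$ and to 1 for $t\ge-\tau_0/3$. Define
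$$\omega_\varepsilon(t,\Phi_t(y))=-\beta(t)\int_t^{S+\tau_0}\bar\rho(t',\Phi_{t'}(y))\,dt'$$
on $\mathcal T$, and put $\omega_\varepsilon=0$ elsewhere. This function is bounded by $C$, is supported in a fixed compact subset of $\mathcal T$, and is Lipschitz with constant $C\theta/\varepsilon$. On $\mathcal T_0$,
$$(\varepsilon^{-2}v-\omega_\varepsilon)(t,\Phi_t(y))=\int_t^{S+\tau_0}\big(\bar\rho-\rho+M\varepsilon^{-2}|\nabla v|^2\big)(t',\Phi_{t'}(y))\,dt'.$$
The integrand is nonnegative and bounded, and it tends to zero almost everywhere. Therefore
$$\varepsilon^2\omega_\varepsilon\le v\ \text{ on }X,\qquad I(v-\varepsilon^2\omega_\varepsilon)=o(\varepsilon^2).$$

We claim that, for $x\in\mathcal T_0$ and almost every $x'=(t',y')$,
$$|b(x)\cdot\nabla\omega_\varepsilon(x')-\bar\rho(x)|\le C\theta|x-x'|/\varepsilon.$$
If $x'\in\mathcal T$ and $t'>-\tau_0/3$, this follows from $b\cdot\nabla\omega_\varepsilon=\bar\rho$ at $x'$ and the Lipschitz bounds. If $x'\notin\mathcal T$, then $\nabla\omega_\varepsilon(x')$ and $\bar\rho(x')$ both vanish. If $t'\le-\tau_0/3$, then $|x-x'|\ge\tau_0/3$, while the left side is at most $C\theta/\varepsilon$. This proves the claim.

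Convolving with $K_\varepsilon$, we obtain $|b\cdot\nabla\zeta-\varepsilon^2\bar\rho|\le C\theta\varepsilon^2$ on $\mathcal T_0$. We also have $|\zeta-\varepsilon^2\omega_\varepsilon|\le C\theta\varepsilon^2$ and $|\nabla\zeta|\le C\theta\varepsilon$ everywhere. Outside $\mathcal T$ only the tail $|s|\ge c/\varepsilon$ of $K$ contributes, so $|\nabla\zeta|\le C\varepsilon^3$ there. The lemma follows by letting $\theta$ tend to zero sufficiently slowly with $\varepsilon$. $\Box$

**Proof of Theorem 4.1.** Put $\varepsilon=\kappa/d$, $a=a_\varepsilon$ and $E=V-\psi$. Then $E\ge0$ on $X$, and $I(E)\le Cd^{-2}$ by (3.2). All estimates below are uniform in $\psi$.

*Step 1: a cut-off that does not decrease along optimal trajectories.* Let $\bar y(t)=\Phi_t(\bar y_0)$, and let $\ell$ be a Lipschitz constant of $b$. Choose $t_0\in(0,S)$ and a smooth function $\varrho>0$ such that
$$\varrho'\ge2\ell\varrho\ \text{ on }[0,S],\qquad\varrho'\ge4\max|f|\ \text{ on }[0,t_0].$$
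By taking $t_0$ small we can make $\varrho$ so small that $\{0\le t\le S,\ |y-\bar y(t)|\le\varrho(t)\}\subset\mathcal T$. Let $\beta$ now be smooth and nonincreasing, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Put
$$\sigma(t,y)=\tfrac12\,\beta\big(|y-\bar y(t)|/\varrho(t)\big),$$
and cut this function off in $t$ just outside $[0,S]$, so that its support is a compact subset of $\mathcal T$. Let $B$ be the ball of radius $\varrho(0)/2$ about $\bar y_0$. Then $\sigma(0,\cdot)=1/2$ on $B$.

Differentiation shows that $D_u\sigma\ge0$ at every point of $X$ where $|f(u,y)-\bar y'(t)|\le\varrho'(t)/2$. With $\mathcal C=\operatorname{supp}\sigma\cap\{t_0\le t\le S\}$, we therefore have
$$b\cdot\nabla\sigma\ge0\ \text{ on }\mathcal T_0,\qquad D_u\sigma\ge0\ \text{ on }U\times(X\setminus\mathcal C).\tag{5.3}$$

*Step 2: $\max_{\mathcal C}E\to0$ as $d\to\infty$.* Let $x_1=(t_1,y_1)\in\mathcal C$, and let $\tau\le t_0$ be small. If $y_1$ can be reached from $y$ in time $\tau$, then $(t_1-\tau,y)\in\mathcal T_0$. Using (1.4), the Lipschitz continuity of $V$, and the monotonicity of $E$ along optimal trajectories, we get
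$$E(x_1)\le E(t_1-\tau,y)+C\tau\le E\big(0,\Phi_{t_1-\tau}^{-1}(y)\big)+C\tau.$$
Averaging over the ball provided by Assumption II gives $E(x_1)\le Cr(\tau)^{-m}d^{-2}+C\tau$. Since $\tau$ can be arbitrarily small, the claim follows.

*Step 3: the competitor.* Fix $\alpha\in(0,1/4)$. Choose a polynomial $\chi$ such that $\chi_1=\chi-\sigma$ is close to $\alpha e^{t-S}$ in $C^1(X)$, so that
$$0<\chi_1\le2\alpha,\qquad0<D_u\chi_1\le2\chi_1\qquad\text{on }U\times X.\tag{5.4}$$
Let $k$ be the degree of $\chi$. It does not depend on $d$. By compactness there is $\gamma>0$ with $\chi_1\ge\gamma$ and $D_u\chi_1\ge\gamma$. Thus $\gamma\le\chi\le1$ on $X$. Since $b(x)$ is one of the vectors $F(u,x)$, (5.3) gives
$$b\cdot\nabla\chi\ge\gamma\ \text{ on }\mathcal T_0,\qquad D_u\chi\ge0\ \text{ on }U\times(X\setminus\mathcal C).\tag{5.5}$$
Take $v$ and $\zeta$ from Lemma 5.2 with $M=1/(c_0\gamma)$, and define
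$$\Psi=(1-\chi)\psi+\chi\phi_\varepsilon+\zeta.$$
Since $L_u\psi\ge0$ and $\phi_\varepsilon-\psi=E-a$,
$$L_u\Psi\ge\chi L_u\phi_\varepsilon+(E-a)D_u\chi+D_u\zeta.\tag{5.6}$$

*Step 4: the competitor almost satisfies (1.4).* We show that, for large $d$,
$$L_u\Psi\ge-C\alpha\varepsilon^2\qquad\text{on }U\times X,\tag{5.7}$$
where $C$ does not depend on $\alpha$.

Near $X\setminus\mathcal T$ we have $\chi=\chi_1$. By Lemma 3.1, (5.4) and Lemma 5.2(ii), the right side of (5.6) is at least $2\chi a-2\chi a-o(\varepsilon^2)$ on this set.

On $\mathcal T_0$ put $\lambda=|F(u,x)-b(x)|$. We substitute $\phi_\varepsilon=V-a$ and $\chi a=v+\chi_1a$ in (5.6). By (2.4) and $\chi\ge\chi_1\ge\gamma$,
$$L_u\Psi\ge\Big[\frac{c_0\gamma}3\lambda^2+E\,D_u\chi\Big]+\Big[\frac{c_0\gamma}3\lambda^2+D_u(\zeta-v)\Big]+\Big[\frac{c_0\chi_1}3\lambda^2-D_u(\chi_1a)\Big].$$

The first bracket is nonnegative for large $d$. Indeed, if $D_u\chi<0$, then (5.5) shows that $x\in\mathcal C$ and $\lambda\ge\gamma/\max_X|\nabla\chi|$, and Step 2 applies.

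The second bracket is at least
$$b\cdot\nabla(\zeta-v)-\frac3{4c_0\gamma}|\nabla(\zeta-v)|^2.$$
By Lemma 5.2(i) and the bound $|\nabla v|\le C\varepsilon$, this is at least $-o(\varepsilon^2)$.

For the third bracket, Lemma 5.1 gives $D_ua\le C\varepsilon^2+C\varepsilon\lambda$. By (5.4), the bracket is therefore at least
$$\chi_1\Big(\frac{c_0}3\lambda^2-C\varepsilon\lambda-C\varepsilon^2-2a\Big)\ge-C\alpha\varepsilon^2.$$
This proves (5.7).

The terminal inequality also holds up to $o(\varepsilon^2)$, because Lemma 5.2(iii) gives
$$V-\Psi=(1-\chi)E+\chi_1a+(v-\zeta)\ge-o(\varepsilon^2)\qquad\text{on }X.$$

*Step 5: comparison.* We have $\Psi-\psi=\chi E-\chi_1a-(v-\zeta)$. By Lemmas 3.1 and 5.2(iii), for large $d$,
$$I(\Psi)\ge I(\psi)+\frac12\int_BE(0,y)\,dy-C\alpha\varepsilon^2.$$
In $\Psi$, replace $\chi\phi_\varepsilon+\zeta$ by its Taylor polynomial of degree $d$, and subtract $(C+1)\alpha\varepsilon^2(S+1-t)$, with $C$ as in (5.7). By Lemma 3.2 and Step 4, the result is a polynomial solution of (1.4) of degree at most $d+k$. Hence
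$$\mu_{d+k}\ge I(\psi)+\frac12\int_BE(0,y)\,dy-C\alpha\kappa^2d^{-2}.$$
Neither $C$ nor $\kappa$ depends on $\alpha$. Taking $\alpha$ small gives (4.1). $\Box$

## 6. Proofs of Theorem 4.2 and Proposition 4.3

We need a local form of Bernstein's inequality.

**Lemma 6.1.** *Let $0<\theta\le1$, and let $Q$ be a polynomial of degree at most $d$ on $\mathbb R^m$ such that*
$$\int_{|w|\le r}|Q(w)|\,dw\le r^m(\theta^2d^{-2}+r^2)\qquad\text{for }0<r\le r_0.$$
*If $d\ge d_1$, then $|\nabla Q(w)|\le C(\theta/d+|w|)$ for $|w|\le1/d$. Here $C$ and $d_1$ depend only on $m$ and $r_0$.*

**Proof.** Put $c=r_0/\sqrt m$ and $T(\vartheta)=Q(c\sin\vartheta_1,\dots,c\sin\vartheta_m)$. This is a trigonometric polynomial of degree at most $d$ in each variable. Hence $T=T*\Pi$, where
$$\Pi(\vartheta)=(2\pi)^{-m}\sum_{j\in\mathbb Z^m}\beta(j/d)e^{ij\cdot\vartheta}$$
and $\beta\in C_c^\infty$ equals 1 on $[-1,1]^m$. By Poisson summation,
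$$|D^l\Pi(\vartheta)|\le Cd^{m+l}(1+d|\vartheta|)^{-3m-3}\qquad\text{on }[-\pi,\pi]^m,\quad l\le2.$$
Nikolskii's inequality $\|Q\|_{L^\infty}\le Cd^{2m}\|Q\|_{L^1}$ on the cube $[-c,c]^m$ gives $|T|\le Cd^{2m}$. The hypothesis gives $\int_{|\vartheta|\le R}|T|\le CR^{m+2}$ for $1/d\le R\le1$.

We estimate $D^lT=T*D^l\Pi$ at points within $O(1/d)$ of the origin. The region $|\vartheta|\ge1$ contributes $O(d^{l-3})$. Splitting the rest into dyadic annuli, we see that it contributes at most
$$C\sum_{j\ge0}d^{m+l}\,2^{-j(3m+3)}(2^j/d)^{m+2}\le Cd^{l-2}.$$
By the chain rule, $|D^2Q(w)|\le C$ for $|w|\le1/d$.

On the ball of radius $r=\theta/d$, the polynomial $Q$ thus differs from its affine Taylor polynomial by at most $Cr^2$. The mean of $|Q|$ on this ball is also at most $Cr^2$. Hence $|\nabla Q(0)|\le Cr$, and the lemma follows. $\Box$

**Proof of Theorem 4.2.** For each regular state in $Y_0$, let $B$ be the ball from Theorem 4.1, and let $\hat B$ be the concentric ball of half the radius. By Proposition 2.2, finitely many of the balls $\hat B$ cover $Y_0$ up to a set of measure $\eta/2$. We fix these balls. The constants below depend on them.

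Let $\psi$ be feasible in (1.5), and put $E=V-\psi$. For one of the chosen balls, consider the maximal function
$$E^*(y_0)=\sup_{r>0}\ r^{-m}\int_{B\cap\{|y-y_0|\le r\}}E(0,y)\,dy.$$
Suppose that $y_0\in\hat B$ and $E^*(y_0)\le\theta^2d^{-2}$, where $0<\theta\le1$. Put $y^*(t)=\Phi_t(y_0)$ and $p^*(t)=\nabla_yV(t,y^*(t))$.

There is $r_0>0$, independent of $y_0\in\hat B$ and $t\in[0,S]$, such that for $r\le r_0$ the ball of radius $r$ about $y^*(t)$ lies in $\Phi_t(B\cap\{|y-y_0|\le Cr\})$. Since $0\le E(t,\Phi_t(y))\le E(0,y)$, it follows that
$$\int_{|w|\le r}E(t,y^*(t)+w)\,dw\le Cr^m\theta^2d^{-2}.$$
The function $V$ is $C^{1,1}$ in the tube. Hence, up to a constant factor, the polynomial
$$Q(w)=\psi(t,y^*(t)+w)-V(t,y^*(t))-p^*(t)\cdot w$$
satisfies the hypothesis of Lemma 6.1. For large $d$ we obtain
$$|\nabla_y\psi(t,y)-p^*(t)|\le C\big(\theta/d+|y-y^*(t)|\big)\qquad\text{if }|y-y^*(t)|\le1/d.\tag{6.1}$$

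The trajectories $y^\psi$ and $y^*$ start at the same point. Their velocities are $H_p(\nabla_y\psi(t,y^\psi),y^\psi)$ and $H_p(p^*,y^*)$. As long as $|y^\psi-y^*|\le1/d$, the estimate (6.1) and Gronwall's lemma give $|y^\psi-y^*|\le C\theta/d$. If $\theta$ is so small that $C\theta<1$, this bound holds on all of $[0,S]$. Since $\mathbf u$ is locally Lipschitz, we also get $|u^\psi-u^*|\le C\theta/d$.

To estimate the cost, write $p=\nabla_yV$ and $\tilde p=\nabla_y\psi$ along $y^\psi$. Then $|p-\tilde p|\le C\theta/d$, and
$$L_{u^\psi}V=H(\tilde p,y^\psi)+H_p(\tilde p,y^\psi)\cdot(p-\tilde p)-H(p,y^\psi)\le C|p-\tilde p|^2.$$
Consequently,
$$J(u^\psi,y_0)-V(0,y_0)=\int_0^SL_{u^\psi}V\,dt\le C\theta^2d^{-2}.$$
We fix $\theta$ so small that these estimates imply (4.2).

By the Hardy–Littlewood inequality, the set where $E^*>\theta^2d^{-2}$ has measure at most $C\theta^{-2}d^2\int_BE(0,y)\,dy$. We can therefore choose $\delta\in(0,1]$ such that, for large $d$, a feasible $\psi$ is $\eta$-accurate whenever
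$$\int_BE(0,y)\,dy\le5\delta d^{-2}\qquad\text{for each of the chosen balls }B.\tag{6.2}$$
Apply Theorem 4.1 with this $\delta$ to each ball, and take the largest of the resulting values of $k$. This is allowed because $\mu_d$ is nondecreasing. Then (4.3) implies (6.2) for large $d$, which proves the first assertion.

The other assertions follow from (3.2) and the telescoping estimate
$$\sum_{d\ge D}(\mu_{d+j}-\mu_d)\le j\,(I(V)-\mu_D)\le CjD^{-2},\qquad j\ge1.\tag{6.3}$$

(a) If $d$ is large and $\psi^d$ is not $\eta$-accurate, then $\mu_{d+k}-\mu_d\ge\delta/(2d^2)$. By (6.3), this happens for at most $8Ck/\delta$ values of $d$ in $[D,2D]$.

(b) Each $d\in[D,2D]$ outside $\mathcal D$ contributes at least $1/(4k_{2D}D^2)$ to (6.3) with $j=k_{2D}$. This gives the stated count. For large $d\in\mathcal D$ we have $k_d\ge\max(k,2/\delta)$, so $\psi^d$ satisfies (4.3).

(c) The average is feasible. Averaging (4.1) and using (6.3), we find that its error on each ball $B$ is at most $(Ck/j_d+o(1)+4\delta)d^{-2}$. Thus (6.2) holds for large $d$. $\Box$

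**Proof of Proposition 4.3.** Outside the exceptional set we have $J(u^\psi,y_0)\le V(0,y_0)+1$. In this proof the constants do not depend on $S$.

Assume (A). By iterating the inequality in (A), we may take $q$ to decay exponentially. Hence $|J(u,y_1)-J(u,y_2)|\le C$ for all controls $u$ and all $y_1,y_2\in Y$. For large $S$ the time-$S$ map of $u^\psi$ is a contraction of $Y$. Let $\tilde y_0$ be its fixed point. Averaging over the starting phase shows that every periodic pair has a window of length $S$ whose mean cost does not exceed the mean cost of the pair. Thus $\min_YV(0,\cdot)\le SG_{per}$, and
$$J(u^\psi,\tilde y_0)\le V(0,y_0)+1+C\le SG_{per}+1+2C.$$

Assume (B). Given $\theta>0$, take a periodic pair that meets $Y_0$ and has mean cost at most $G_{per}+\theta$. Steering to this pair and then following it shows that $V(0,y_0)\le S(G_{per}+\theta)+C_\theta$. The return arc has bounded duration and bounded cost. The resulting periodic pair therefore has mean cost at most $G_{per}+\theta+C'_\theta/S$. Since $\theta$ is arbitrary, the proof is complete. $\Box$

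## 7. Examples

**Convergence of the polynomials is not enough.** Let $y'=u$, $U=[-2,2]$, $g=u^2/2$, $h=-y$ and $S=1$. Take $Y_0=(-1/4,0)$ and $X=\{0\le t\le1,\ |y|\le1+2t\}$. Assumptions I and II hold, and $V=-y-(1-t)/2$ on $X$. The polynomials
$$\psi_j(t,y)=V(t,y)-\int_y^3(1-z^2/9)^j\,dz$$
satisfy $\psi_j\le V$, $\partial_t\psi_j=1/2$ and $-1\le\partial_y\psi_j\le0$ on $X$. Hence they solve (1.4). They also converge to $V$ uniformly.

Their feedbacks, however, vanish at $y=0$. No closed-loop trajectory from $Y_0$ crosses this point, so every such trajectory has nonnegative cost, whereas $V(0,y_0)<-1/4$. Thus the optimality of $\psi^d$ in Theorem 4.2 cannot be replaced by uniform convergence to $V$.

**Swinging a pendulum.** The example of [3] is
$$y_1'=y_2,\qquad y_2'=u-0.3y_2-4\sin y_1,\qquad|u|\le1,\qquad g=u^2-y_1^2.$$
Take $h=0$, $Y_0=(-1.7,1.7)\times(-4,4)$ and the invariant set
$$X=\{0\le t\le S,\ |y_1|\le2+17t,\ |y_2|\le17\}.$$
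The minimizer $\mathbf u$ is the projection of $-p_2/2$ onto $[-1,1]$, so Assumption I holds. The linearization along any trajectory with $u=0$ is controllable on every time interval. By the inverse function theorem and compactness, Assumption II holds as well. Theorem 4.2 therefore applies for every $S$.

For large $S$ the value function of this problem is not smooth. The linearized response to $u=\alpha\cos2t$ has asymptotic amplitude $\alpha/0.6>\alpha$. Starting from the origin, this control has negative cost when $S$ is large and $\alpha>0$ is small, so $V(0,0)<0$. Suppose that $V(0,\cdot)$ were differentiable at the origin. The optimal pair would then be unique, hence invariant under $(u,y)\mapsto(-u,-y)$, and hence zero. This contradicts $V(0,0)<0$. In particular, no sequence of polynomials converges to $V$ in $W^{1,\infty}$.

By symmetry, (1.5) has for every $d$ a solution that is even in $y$. Its feedback leaves the pendulum at rest at the origin, at zero cost. So the exceptional set of initial states in Theorem 4.2 cannot be removed.
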